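# A short proof of the supporting hyperplane theorem for Benson's algorithm in differentiable convex multi-objective programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The outer approximation algorithm of Ehrgott, Shao and Schöbel for convex multi-objective programmes computes its cuts from the dual of a linearized problem. Their main theorem says that these cuts support the extended feasible set in objective space, provided that the data are continuously differentiable and the Kuhn–Tucker constraint qualification holds. We derive this theorem, with no additional assumption, from one first-order expansion and linear programming duality. The proof needs no weighted sum problem, no separation theorem for convex sets, no multiplier rule and no Slater point. We also prove directly that, if the algorithm stops, the nondominated points of its inner approximation are weakly ε-nondominated.

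**Keywords** Multi-objective optimization · Convex optimization · Outer approximation · Supporting hyperplane · Constraint qualification

## 1 Introduction

A multi-objective programme rarely has a solution that is best in every objective, so one looks for the nondominated points in objective space. For linear problems, Benson [1] computes them by cutting down an enclosing polyhedron. Shao and Ehrgott [10] introduced a tolerance into this method, and Ehrgott, Shao and Schöbel [3] carried it over to convex problems.

The essential step in [3] is the computation of a cut. A vertex of the current polyhedron is joined to an interior point of the extended feasible set $\mathcal P$. The segment meets the boundary at a point $\bar y$, and this point comes with a feasible solution $\bar x$ satisfying $f(\bar x)\leqq\bar y$. The problem is linearized at $\bar x$, and a dual linear programme is solved. The main result, [3, Theorem 5.6], states that the resulting hyperplane supports $\mathcal P$ at $\bar y$. It assumes continuously differentiable convex data and the Kuhn–Tucker constraint qualification at all weakly efficient solutions.

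The difficulty is that $f(\bar x)$ may differ from $\bar y$. To deal with this, [3] first obtains a weight vector from supporting hyperplanes of $\mathcal P$ (Proposition 5.4). It then applies the Karush–Kuhn–Tucker (KKT) theorem to the weighted sum problem (Proposition 5.5), and finally invokes Benson's linear result (Proposition 3.2). A shorter variant, indicated there after Proposition 5.5, still uses the weight vector and the KKT theorem.

Löhne, Rudloff and Ulus [6, Propositions 4.4–4.7] simplified the algorithm by taking the cut from a nonlinear Lagrangian dual; see also Dörfler et al. [2, Propositions 3.7 and 4.1]. Their approach does not need differentiability. However, it rests on strong duality for convex programmes, uses a Slater point and a compact feasible set, and concerns a different dual programme. It therefore does not cover the theorem of [3].

In this paper we prove that theorem in full, with linear programming duality as the only duality result. We show that a point which strictly improves on $\bar y$ in the linearized problem yields a feasible curve which strictly improves on $\bar y$ in the original problem. This takes one estimate, and the estimate is the same whether or not $f(\bar x)=\bar y$.

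The tools are classical. Following a linearized direction along a feasible curve is the idea of Kuhn and Tucker [5]. Through [7], it underlies the treatment of the special case $f(\bar x)=\bar y$ in [3, Propositions 5.2 and 5.3]. Fletcher and Leyffer [4] use the same principle for single objective outer approximation, see also [11, Lemma 6]. Reading a cut off a dual linear programme follows Benson [1]. Separating with the help of an interior point goes back to Veinott [12], see [9, Lemma 5]. Our contribution is to compare the curve with $\bar y$ instead of $f(\bar x)$, which makes the intermediate results of [3] unnecessary.

Section 2 fixes the notation. In Sect. 3 we recall the algorithm and prove its approximation guarantee, [3, Theorem 4.3], for runs that stop. Section 4, which does not depend on that guarantee, contains the proof of the main theorem and some examples. Section 5 concludes the paper.

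## 2 Convex multi-objective programmes

For vectors, $\leqq$ and $<$ are understood componentwise. We write $e=(1,\dots,1)^T$ and $\mathbb R^p_+=\{y\in\mathbb R^p:y\geqq0\}$. Let $f:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ have convex components, and consider

$$\min f(x)\quad\text{s.t.}\quad x\in\mathcal X=\{x\in\mathbb R^n:g(x)\leqq0\},\tag{1}$$

where $\mathcal X\neq\emptyset$. The extended feasible set in objective space is the convex set

$$\mathcal P=\{y\in\mathbb R^p:f(x)\leqq y\text{ for some }x\in\mathcal X\}.$$

Let $\mathcal A\subseteq\mathbb R^p$ and $\varepsilon\in\mathbb R^p_+$. A point $y\in\mathcal A$ is *weakly $\varepsilon$-nondominated* in $\mathcal A$ if no $y'\in\mathcal A$ satisfies $y'<y-\varepsilon$. For $\varepsilon=0$ it is called *weakly nondominated*. It is *nondominated* if no other point $y'\in\mathcal A$ satisfies $y'\leqq y$. A solution $x\in\mathcal X$ is *weakly efficient* if $f(x)$ is weakly nondominated in $f(\mathcal X)$.

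**Definition 2.1** Let $g$ be differentiable. The *Kuhn–Tucker constraint qualification* holds at $\bar x\in\mathcal X$ if, for every $d\in\mathbb R^n$ with

$$\nabla g_j(\bar x)^Td\le0\quad\text{for all }j\text{ with }g_j(\bar x)=0,$$

there are $\tau>0$ and a curve $a:[0,\tau]\to\mathcal X$ such that $a(t)=\bar x+td+o(t)$ as $t\downarrow0$.

The usual formulation [5,7] asks for a feasible curve starting at $\bar x$ with velocity $\alpha d$ for some $\alpha>0$. Rescaling $t$ gives the form above.

We use two textbook facts, see [8, Chaps. 7 and 8]. The main theorem needs only the first.

1. If a linear programme has an optimal solution, then so does its dual, and the optimal values agree.
2. A nonempty polyhedron containing no line is the sum of the convex hull of its vertices and its recession cone.

## 3 The outer approximation algorithm

For this section, suppose that the ideal point $y^I$, given by $y^I_i=\min\{f_i(x):x\in\mathcal X\}$, exists. Fix a tolerance $\epsilon>0$ and a point $\hat p\in\operatorname{int}\mathcal P$. For $s\notin\mathcal P$, a boundary point between $\hat p$ and $s$ is found from

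$$\max\{\rho: x\in\mathcal X,\ 0<\rho<1,\ f(x)\leqq\rho s+(1-\rho)\hat p\}.\tag{2}$$

As in [3], we take an optimal solution $(\bar x,\bar\rho)$ of (2) as given and put

$$\bar y=\bar\rho s+(1-\bar\rho)\hat p\in\mathcal P.\tag{3}$$

**Algorithm 3.1** ([3, Algorithm 4.2])

*Initialization.* Let $\mathcal S=y^I+\mathbb R^p_+$ and $\mathcal O=\mathcal I=\emptyset$.

*Iteration steps.*

- **(k1)** Stop if $\operatorname{vert}\mathcal S\subseteq\mathcal P\cup\mathcal O$. Otherwise pick a vertex $s\notin\mathcal P\cup\mathcal O$.
- **(k2)** Compute $\bar y$ from (2) and (3).
- **(k3)** If $\|s-\bar y\|_2\le\epsilon$, put $s$ into $\mathcal O$ and $\bar y$ into $\mathcal I$, and return to (k1).
- **(k4)** Otherwise intersect $\mathcal S$ with a closed halfspace that contains $\mathcal P$ but not $s$, and return to (k1).

*Result.* The inner approximation is $\mathcal P^i=\operatorname{conv}\big((\operatorname{vert}\mathcal S\setminus\mathcal O)\cup\mathcal I\big)+\mathbb R^p_+$.

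For the details of the following guarantee, [3] refers to [10]. We include a complete argument. It is based on the inclusion that serves as the definition of approximation quality in [6, Definition 3.3].

**Theorem 3.2** *If Algorithm 3.1 stops, then $\mathcal P+\epsilon e\subseteq\mathcal P^i\subseteq\mathcal P$. Every weakly nondominated point of $\mathcal P^i$, and in particular every nondominated one, is weakly $\epsilon e$-nondominated in $\mathcal P$.*

*Proof* The points generating $\mathcal P^i$ lie in the convex set $\mathcal P=\mathcal P+\mathbb R^p_+$, so $\mathcal P^i\subseteq\mathcal P$. Each final vertex $s$ is either one of these points or within distance $\epsilon$ of one. In both cases $s+\epsilon e\in\mathcal P^i$. Since $\mathcal P\subseteq\mathcal S\subseteq y^I+\mathbb R^p_+$, the polyhedron $\mathcal S$ contains no line and its recession cone lies in $\mathbb R^p_+$. Hence

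$$\mathcal P+\epsilon e\subseteq\operatorname{conv}(\operatorname{vert}\mathcal S+\epsilon e)+\mathbb R^p_+\subseteq\mathcal P^i.$$

If $y\in\mathcal P^i$ and some $y'\in\mathcal P$ satisfies $y'<y-\epsilon e$, then $y'+\epsilon e$ is a point of $\mathcal P^i$ strictly below $y$. So $y$ is not weakly nondominated in $\mathcal P^i$. □

## 4 The supporting hyperplane in the differentiable case

We turn to the halfspace required in Step (k4). Let $f$ and $g$ be differentiable, let $\hat p\in\operatorname{int}\mathcal P$ and $s\notin\mathcal P$, and let $\bar x,\bar\rho,\bar y$ be as in (2) and (3). Then

$$f(\bar x)\leqq\bar y,\qquad\text{and no }x\in\mathcal X\text{ satisfies }f(x)<\bar y.\tag{4}$$

Indeed, such an $x$ would remain feasible for (2) with $\rho$ slightly larger than $\bar\rho$. By (4), $\bar x$ is weakly efficient. The assumption of [3] therefore gives the constraint qualification at $\bar x$, which is the only point where we need it.

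Write the linearizations of $f$ and $g$ at $\bar x$ as

$$Cx+c=f(\bar x)+\nabla f(\bar x)^T(x-\bar x),\qquad b-Ax=g(\bar x)+\nabla g(\bar x)^T(x-\bar x),$$

where the columns of $\nabla f$ and $\nabla g$ are the gradients of the components. The cut of [3] comes from the following dual pair, denoted there by $\mathrm{LP}(x^k,y^k)$ and $\mathrm{LD}(x^k,y^k)$:

$$\begin{aligned}
\text{(LP)}\quad&\min\{z: Ax\geqq b,\ Cx+c\leqq\bar y+ze\},\\
\text{(LD)}\quad&\max\{b^Tu-\lambda^T(\bar y-c): A^Tu=C^T\lambda,\ e^T\lambda=1,\ u\geqq0,\ \lambda\geqq0\}.
\end{aligned}$$

We first determine the optimal value of (LP).

**Proposition 4.1** *If the Kuhn–Tucker constraint qualification holds at $\bar x$, then $(\bar x,0)$ is an optimal solution of* (LP).

*Proof* The pair $(\bar x,0)$ is feasible because $g(\bar x)\leqq0$ and $f(\bar x)\leqq\bar y$. Let $(x,z)$ be any feasible pair. If $g_j(\bar x)=0$, then $\nabla g_j(\bar x)^T(x-\bar x)=(b-Ax)_j\le0$. So there is a curve $a(t)=\bar x+t(x-\bar x)+o(t)$ in $\mathcal X$. Along it, as $t\downarrow0$,

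$$f(a(t))=(1-t)f(\bar x)+t(Cx+c)+o(t)\leqq\bar y+tze+o(t).\tag{5}$$

If $z<0$, then $f(a(t))<\bar y$ for small $t>0$, which contradicts (4). □

The main theorem, [3, Theorem 5.6], now follows by duality.

**Theorem 4.2** *Let $f$ and $g$ have convex differentiable components, let $\hat p\in\operatorname{int}\mathcal P$ and $s\notin\mathcal P$, let $(\bar x,\bar\rho)$ be optimal for (2), and define $\bar y$ by (3). Suppose that the Kuhn–Tucker constraint qualification holds at $\bar x$. Then* (LD) *has an optimal solution, and for every optimal solution $(u,\lambda)$ the hyperplane*

$$H=\{y\in\mathbb R^p:\lambda^T(y-c)=b^Tu\}$$

*supports $\mathcal P$ at $\bar y$ and cuts off $s$. That is, $\bar y\in H$ and $\lambda^Ty\ge\lambda^T\bar y>\lambda^Ts$ for all $y\in\mathcal P$.*

*Proof* By Proposition 4.1 and linear programming duality, (LD) has an optimal solution and its optimal value is zero. For any optimal $(u,\lambda)$ this says that $\bar y\in H$. Moreover, $\lambda\ne0$ because $e^T\lambda=1$.

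Given $y\in\mathcal P$, choose $x\in\mathcal X$ with $f(x)\leqq y$. A convex function lies above its linearization, so $Cx+c\leqq y$ and $b-Ax\leqq0$. Therefore

$$\lambda^T(y-c)\ge\lambda^TCx=u^TAx\ge u^Tb=\lambda^T(\bar y-c).$$

Finally, $\lambda^T\hat p>\lambda^T\bar y$ because $\hat p$ is an interior point of $\mathcal P$. By (3), $\lambda^Ts<\lambda^T\bar y$. □

Estimate (5) is needed only along one sequence $t\downarrow0$. The same proof therefore works under Abadie's constraint qualification, which asks for the points $a(t)$ of Definition 2.1 only along such a sequence.

### Examples

In the first example $f(\bar x)\ne\bar y$, and there is no Slater point.

*Example 4.3* Let $f(x)=(x_1^2,x_2^2,x_3^2)^T$ and $g(x)=(x_1+x_2-2,\ 2-x_1-x_2)^T$. The constraints are affine, so the constraint qualification holds with $a(t)=\bar x+td$. Take $s=y^I=0$ and $\hat p=(2,2,2)^T$. Then $\bar x=(1,1,0)^T$ and $\bar\rho=\frac12$ solve (2), and $\bar y=(1,1,1)^T\neq f(\bar x)$.

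Here $C=\operatorname{diag}(2,2,0)$, $c=(-1,-1,0)^T$ and $b=(-2,2)^T$. The equation $A^Tu=C^T\lambda$ reads $u_2-u_1=2\lambda_1=2\lambda_2$, and the objective of (LD) reduces to $-\lambda_3$. The optimal solutions thus have $\lambda=(\frac12,\frac12,0)^T$ and $b^Tu=2$, and the cut is $y_1+y_2\ge2$.

The constant $c$ appears in the definition of $H$ in [3], but not in the cut as printed in Algorithm 5.1 there. It must be kept: without it we would get $y_1+y_2\ge4$, which excludes $\bar y$.

The other two examples concern the two ingredients of the proof.

*Example 4.4* The constraint qualification cannot simply be dropped. Let $n=1$, $f(x)=(x,x)^T$ and $g(x)=x^2$, so that $\mathcal X=\{0\}$ and $\mathcal P=\mathbb R^2_+$. For $s=-e$ and $\hat p=e$ we get $\bar x=0$, $A=0$ and $C=e$. Then (LD) requires both $e^T\lambda=0$ and $e^T\lambda=1$, so it is infeasible.

*Example 4.5* The theorem contains Farkas' lemma. Suppose that $Mx\geqq0$ implies $\gamma^Tx\ge0$. Take $p=1$, $f(x)=\gamma^Tx$, $g(x)=-Mx$, $s=-1$ and $\hat p=1$. Then $(0,\frac12)$ solves (2), and a solution of (LD) gives a vector $u\geqq0$ with $M^Tu=\gamma$. Hence every proof of Theorem 4.2 must use or reprove a result of the strength of linear programming duality.

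## 5 Conclusion

We have proved the supporting hyperplane theorem of Ehrgott, Shao and Schöbel for differentiable convex problems, assuming the Kuhn–Tucker constraint qualification only at the point of linearization. Estimate (5) shows that the linearized programme has value zero, and linear programming duality turns this into the cut. The approximation guarantee follows from the inclusion $\mathcal P+\epsilon e\subseteq\mathcal P^i$. As in [3], it concerns the output of a run that stops, and we make no claim about termination or the number of iterations. For cuts in the non-differentiable case, where a Slater point is available, we refer to [2,6].
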